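# Dynamic Contract Design with Learning: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal hires a forward-looking agent for $T$ periods. Actions are hidden, payments are nonnegative, and neither party knows the agent's type at the outset. For arbitrary finite sets of types, actions and outcomes, we determine when the principal can approach the first-best profit, and how fast. The answer depends on *impersonators*, types that can reproduce all outcome distributions of another type. We assume that efficient actions are unique, that a working agent can hide occasional experiments, and that each type can be paid to distinguish itself from every other. We also cap payments by a polynomial in $T$, which is unnecessary when any two types are comparable under impersonation. The optimal regret is then $\Theta(T)$ if an impersonator can produce some type's efficient output more cheaply, $\Theta(\sqrt T)$ if equal-cost impersonators can do so only jointly, and $O(\ln T)$ otherwise. Without the third assumption, the criterion for sublinear regret is unchanged, but every exponent in $(0,1/2)$ occurs. Finally, for every fixed instance with rational data, a contract within $\varepsilon$ of the optimal capped contract can be computed in time quasi-polynomial in $T/\varepsilon$.

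*Key words:* dynamic contracts, moral hazard, learning, limited liability, regret classification

## 1. Introduction

A firm that opens a new sales territory must motivate its representative while both find out how good the territory is. The two tasks interfere. A representative who holds back makes the territory look poor, and may be rewarded with easier targets for the rest of the relationship. Is the cost of this manipulation confined to an initial learning phase, or does it take a fixed share of output forever?

Wang, Liang and Sun (working paper; hereafter Wang et al.) pose this question in terms of regret against the first best. They obtain the rate $\Theta(\ln T)$ when there are two types, only one is worth hiring, and shirking produces nothing. They leave open the case of several types worth hiring. They also leave open the case of a background arrival rate under shirking, where they expect linear regret. Finally, they point out that the exact dynamic program has a state whose dimension grows with $T$.

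We study the question for general finite models. Call type $k$ a *rival* of type $\theta$ if it meets two requirements. By mixing its actions, $k$ can reproduce the outcome distribution of *every* action of $\theta$. It can also reproduce that of $\theta$'s efficient action at no greater cost. Under the assumptions in the abstract, stated formally in Section 2, rivals determine the regret.

| Can some type's efficient output be produced more cheaply? | Optimal regret |
|---|---|
| Not even by mixing the actions of its rivals | $O(\ln T)$ |
| Only by mixing the actions of different rivals | $\Theta(\sqrt T)$ |
| By a single rival | $\Theta(T)$ |

The paper makes three contributions. The first is this classification. Its conditions do not involve the prior and can be checked by linear programming.

The second is an answer to the two open questions. Suppose that effort raises every type's arrival probability above a common background rate. The regret is then $\Theta(\ln T)$ if exactly one type is worth hiring, so background arrivals do not cause linear regret. It is $\Theta(T)$ if two or more types are worth hiring. However, if the background rate increases strictly with capability, by however little, the regret is $O(\ln T)$ for any number of types worth hiring.

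The third concerns the linear regime, where the first best is the wrong target. For every fixed instance with rational data, we compute a contract within $\varepsilon$ of the best capped contract, using a state of polylogarithmic dimension.

### 1.1. Literature Review

The closest work is Wang et al., whose benchmark we adopt. Prat and Jovanovic (2014), DeMarzo and Sannikov (2017) and He et al. (2017) study long-term contracts with symmetric learning in Gaussian models. Bergemann and Hege (1998) identify the rent from secretly delaying experimentation, which drives our Proposition 2. Bhaskar and Mailath (2019) show how costly belief manipulation becomes under spot contracts.

Several of our ingredients are classical. Statistical review of performance appears in Radner (1985), and deferred pay as a bond in Lazear (1979). Hermalin and Katz (1991) characterize implementable actions by the absence of a cheaper mixture with the same outcome distribution. Green and Laffont (1986) study limits on which types can mimic which. Rahman (2012) detects deviations through actions other than the one to be implemented. Fudenberg and Yamamoto (2010) give rank conditions for a folk theorem with unknown monitoring, and Hörner and Takahashi (2016) obtain square-root convergence rates in repeated games. Chassang (2013) approximates linear contracts under limited liability. We know of no earlier necessary and sufficient condition for extracting the first best under learning and limited liability in general finite models.

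In online contract design, Zhu et al. (2023) and Ai et al. (2026) consider myopic agents. Collina et al. (2024) bound policy regret with several non-myopic agents. Our agent has a persistent type, and our benchmark is the entire surplus. The form of our result is inspired by the classification of partial monitoring games (Bartók et al. 2014).

Section 2 states the model and the classification. Sections 3 and 4 give lower and upper bounds, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the Electronic Companion.

Constants in $O$, $\Omega$ and $\Theta$ may depend on the instance and on the exponent of the cap, but not on $T$ or the contract. Asymptotic statements concern sufficiently large $T$. We write $x\wedge x'=\min\{x,x'\}$.

## 2. Model

### 2.1. Basic Settings

The agent has one of $K\ge2$ types, drawn from a common prior $\pi$ with full support. Neither party observes the type $\theta$. In period $t=1,\dots,T$, the agent privately chooses $a_t$ from a finite set $A$, with $|A|\ge2$, at cost $c(a_t)\in[0,\bar c]$. At least one action is free.

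A public outcome $y_t$ in a finite set $Y$ is then drawn from the law $p_\theta(a_t)$, independently of the past given $\theta$ and $a_t$. The principal earns $r(y_t)\in[0,\bar r]$, where $\bar r\ge1$. Any two types differ in the law of some action. Both parties are risk neutral and do not discount.

The principal commits to a *contract* $w:Y^T\to[0,\infty)$. Interim payments can be deferred to the end. Termination can be replaced by ignoring later outcomes, after which the agent takes a free action. For a strategy $\sigma$, the utilities of the agent and the principal given the type are
$$W_\theta(w,\sigma)=\mathbb E_\theta^\sigma\Big[w-\sum_tc(a_t)\Big],\qquad U_\theta(w,\sigma)=\mathbb E_\theta^\sigma\Big[\sum_tr(y_t)-w\Big].$$
Let $W$ and $U$ be their prior averages. The agent maximizes $W$ and breaks ties in the principal's favor. This best response $\hat\sigma(w)$ can be taken to be pure, that is, a map from outcome histories to actions.

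Fix an integer $\kappa\ge2$. A contract is *capped* if $w\le T^\kappa$. Let $\mathcal J_T$ be the maximum of $U(w,\hat\sigma(w))$ over capped contracts.

The *arrival model* is the following special case. The agent either works at cost $b>0$ or shirks for free. An arrival worth $R$ occurs with probability $\lambda_\theta$ or $\mu_\theta$, respectively. Type $\theta$ is *worth hiring* if $R(\lambda_\theta-\mu_\theta)>b$. Wang et al. take $K=2$ and $\mu_\theta=0$.

### 2.2. The Regret and Assumptions

Let $s_\theta(a)=r\cdot p_\theta(a)-c(a)$ and $s_\theta=\max_as_\theta(a)\ge0$. Define
$$\mathrm{Reg}(w;T)=T\sum_\theta\pi_\theta s_\theta-U(w,\hat\sigma(w)),\qquad \mathrm{Reg}^*(T)=T\sum_\theta\pi_\theta s_\theta-\mathcal J_T.$$
Regret is the sum of two nonnegative terms, the agent's rent and the lost surplus:
$$\mathrm{Reg}(w;T)=W(w,\hat\sigma)+\sum_\theta\pi_\theta\,\mathbb E_\theta^{\hat\sigma}\sum_t\big(s_\theta-s_\theta(a_t)\big).\tag{1}$$

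**Assumption 1 (unique efficient actions).** Each $s_\theta(\cdot)$ has a unique maximizer $a_\theta$.

Write $q_\theta=p_\theta(a_\theta)$ and $c_\theta=c(a_\theta)$. Let $\Delta>0$ be the smallest gap $s_\theta-s_\theta(a)$ over all $\theta$ and $a\ne a_\theta$. Let $A_1$ be the set of actions whose law depends on the type.

**Assumption 2 (experiments can be hidden).** If $c_\theta>0$, then the support of $q_\theta$ contains the support of $p_k(a)$ for every type $k$ and every $a\in A_1$.

**Assumption 3 (learning can be induced).** For each ordered pair $\theta\ne k$, there is $u^{\theta k}\in\mathbb R^Y$ such that $u^{\theta k}\cdot p_\theta(a)-c(a)$ has a unique maximizer $a^{\theta k}$, and $p_\theta(a^{\theta k})\ne p_k(a^{\theta k})$.

Assumption 2 holds under full support and is used only for lower bounds. Assumption 3 is used only for upper bounds. By adding a constant, we take $u^{\theta k}\ge0$.

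### 2.3. The Classification

For a set $S$ of types and a distribution $q$ on $Y$, define the pooled cost
$$C_S(q)=\min\Big\{\sum_{k\in S,\,a\in A}\nu(k,a)c(a):\ \nu\ge0,\ \sum_{k\in S,\,a\in A}\nu(k,a)p_k(a)=q\Big\}.\tag{2}$$
Feasible weights sum to one, and we set $C_S(q)=\infty$ if there are none. When the value is finite, linear programming duality gives
$$C_S(q)=\max\{u\cdot q:\ u\cdot p_k(a)\le c(a)\text{ for all }k\in S,\ a\in A\}.\tag{3}$$
We write $C_k$ for $C_{\{k\}}$. Type $k$ *impersonates* $\theta$, written $k\succeq\theta$, if $C_k(p_\theta(a))<\infty$ for every $a$. The *rivals* of $\theta$ are
$$\mathcal R(\theta)=\{k\succeq\theta:\ C_k(q_\theta)\le c_\theta\}.$$
Efficiency of $a_\theta$ implies $C_\theta(q_\theta)=c_\theta$, so $\theta\in\mathcal R(\theta)$. Exactly one of the following cases holds.

- **Case 1 (no undercutting).** $C_{\mathcal R(\theta)}(q_\theta)=c_\theta$ for all $\theta$.
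- **Case 2 (joint undercutting).** $C_k(q_\theta)=c_\theta$ for all $\theta$ and $k\in\mathcal R(\theta)$, but $C_{\mathcal R(\theta)}(q_\theta)<c_\theta$ for some $\theta$.
- **Case 3 (individual undercutting).** $C_k(q_\theta)<c_\theta$ for some $k\succeq\theta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, $\mathrm{Reg}^*(T)$ is $O(\ln T)$ in Case 1, $\Theta(\sqrt T)$ in Case 2, and $\Theta(T)$ in Case 3.*

*(b) With or without Assumption 3, $\mathrm{Reg}^*(T)$ is $\Theta(T)$ in Case 3 and $O(\sqrt{T\ln T})$ otherwise.*

*(c) If any two types are comparable under $\succeq$, then (a) and (b) also hold without the cap.*

When $|Y|>|A|$, generic instances satisfy all three assumptions, and no type impersonates another. Their regret is therefore $O(\ln T)$. In the arrival model, both the logarithmic and the linear regime are robust.

**Corollary 1.** *In the arrival model, suppose the $\lambda_\theta$ are distinct, $0\le\mu_\theta<\lambda_\theta<1$, and $R(\lambda_\theta-\mu_\theta)\ne b$ for all $\theta$.*

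*(a) If there are types $\theta$ and $k$ with $\theta$ worth hiring, $\lambda_k>\lambda_\theta$ and $\mu_k\le\mu_\theta$, then $\mathrm{Reg}^*(T)=\Theta(T)$. Otherwise $\mathrm{Reg}^*(T)=O(\ln T)$.*

*(b) Suppose all $\mu_\theta$ are equal. With or without the cap, the optimal regret is $\Theta(\ln T)$ if exactly one type is worth hiring, and $\Theta(T)$ if at least two are.*

Case 2 requires an exact tie in costs. The next example shows that it occurs.

**Example 1.** An arrival is worth 4, and three effort levels cost $0$, $1$ and $2$. The arrival probabilities are $(0.1,0.5,0.6)$ for type $\theta$ and $(0.05,0.5,0.95)$ for type $k$. Medium effort is efficient for $\theta$, and high effort is efficient for $k$. All three assumptions hold.

Type $k$ impersonates $\theta$ and needs cost exactly $1$ to reach probability $0.5$. Mixing $k$'s high effort, with weight $8/17$, and $\theta$'s zero effort reaches $0.5$ at cost $16/17$. The optimal regret is therefore $\Theta(\sqrt T)$. □

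## 3. Regret Lower Bounds

An agent who knew its type could simply imitate the type it undercuts. Our agent must first learn its type, and the contract may punish the attempt. We show that experiments at rate $T^{-1/4}$ over about $T^{1/3}$ periods reveal the type to the agent while barely changing the law of the public history.

Fix a contract $w$, its best response $\sigma$, and a type $\theta$ with $c_\theta>0$. For an outcome history $h$, define the following quantities.

- $W_k(h)$ is type $k$'s expected payment less future costs under $\sigma$.
- $V_k(h)\ge\max\{W_k(h),0\}$ is the maximum of that quantity over all continuation strategies.
- $I(h)$ is the expected number of future periods in which $\sigma$ does not play $a_\theta$, under type $\theta$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and either $w$ is capped or any two types are comparable. Let $\rho=\mathrm{Reg}(w;T)+T^{1/3}$. There is a constant $M_0$ such that, if $M_0\rho\le T/2$, some history $h$ of length at most $T/2$ satisfies*
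$$V_k(h)\le M_0\rho\ \text{ for all }k\succeq\theta,\qquad W_\theta(h)\ge-M_0\rho,\qquad I(h)\le M_0\rho.$$

**Theorem 2.** *Under the hypotheses of Lemma 1, $\mathrm{Reg}(w;T)=\Omega(T)$ in Case 3, and $\mathrm{Reg}(w;T)=\Omega(\sqrt T)$ in Case 2.*

*Proof outline.* Each rival's advantage over $\theta$, corrected by a multiple of $I$, is a nonnegative supermartingale. Lemma 1 says that it is $O(\rho)$ at $h$. In Case 3, one such advantage has a constant downward drift in efficient periods, so $\rho=\Omega(T)$. In Case 2, every efficient period makes some advantage fall by a fixed amount with fixed probability. Sustaining these fluctuations for order $T$ periods requires $\rho^2=\Omega(T)$.

The bound in Case 1 cannot be improved in general. This follows from the change-of-measure argument of Lai and Robbins (1985); Wang et al. prove it for their model.

**Proposition 1.** *Under Assumption 1, suppose types $\theta$ and $k$ satisfy $a_k\ne a_\theta$ and $p_k(a_\theta)=q_\theta$, and that $p_\theta(a)$ is absolutely continuous with respect to $p_k(a)$ for all $a$. Then every contract has regret $\Omega(\ln T)$.*

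## 4. Contract Design

A small rent leaves little room for incentive errors. An agent with $O(\ln T)$ at stake may accept a risk of misclassification that is very costly to the principal. We therefore construct strategies that are optimal for the agent up to $O(1/T)$, and remove the remaining error with a small revenue share. This last device is known; see Dütting et al. (2021).

**Lemma 2.** *Suppose $\sigma$ is within $\varepsilon$ of optimal for the agent under $w$. For $\gamma\in(0,1)$, let $w^\gamma=(1-\gamma)w+\gamma\sum_tr(y_t)$. Every best response to $w^\gamma$ gives the principal at least $U(w,\sigma)-\gamma\bar rT-\varepsilon/\gamma$.*

### 4.1. Production Contracts

We first build an $H$-period contract $w_j$ for each type $j$. Let $N_t\in\mathbb R^Y$ count the outcomes of its first $t$ periods. The contract pays nothing unless the *frequency check*
$$\|N_H-Hq_j\|_1\le\eta H\tag{4}$$
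is passed. Below, $\eta$ is a small constant and $\Lambda$ is a large one. For $k\succeq j$, let $u_{jk}$ solve (3) for $C_k(q_j)$.

**Escrow contract (Case 1).** Let $u_j$ solve (3) for $C_{\mathcal R(j)}(q_j)$, with $u_j=0$ if $c_j=0$. Keep the account
$$X_t=\Lambda\ln H+u_j\cdot N_t.$$
Pay $X_H$ if (4) holds and $X_t\ge\|u_j\|_\infty$ for all $t\le H$. Otherwise pay zero.

**Quota contract (Cases 1 and 2).** Let $B_j=\Lambda(1+s_j)\sqrt H$. If $c_j=0$, pay $B_j$ when (4) holds. If $c_j>0$, let $M$ be the maximum of $\bar r$ and of $\|u_{j'k}\|_\infty$ over all pairs $k\succeq j'$. Put $m=M\sqrt{|Y|H}$ and keep the account
$$X_t=B_j+tc_j-M\|N_t-tq_j\|_1.$$
Pay $X_H$ if (4) holds and $X_t\ge m+2M$ for all $t\le H$. Otherwise pay zero.

**Lemma 3.** *Under Assumption 1, let $B=\ln H$ for escrow contracts and $B=\sqrt H$ for quota contracts. For suitable $\eta$ and $\Lambda$, there are numbers $v_j\ge0$ and strategies $\sigma_j$ such that:*

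*(a) $W_j(w_j,\sigma_j)\ge v_j-O(1/H)$ and $U_j(w_j,\sigma_j)\ge Hs_j-O(B)$;*

*(b) $W_k(w_j,\sigma)\le v_k+O(1/H)$ for every $k\succeq j$ and every strategy $\sigma$.*

### 4.2. The Learn-Examine-Produce Contract

By Lemma 3, no type gains appreciably from the contract of a type it impersonates. It remains to make the agent learn, and to exclude the other false claims.

A *block* consists of $L$ cycles through the one-period payment vectors $u^{\theta k}$ of Assumption 3. The *learning phase* consists of $\lceil\Lambda_1\ln T\rceil$ blocks. Let $\sigma^1$ be a pure strategy maximizing the agent's expected pay less cost in this phase alone. It can be found by backward induction on the counts of action-outcome pairs.

**Lemma 4.** *Under Assumption 3, for suitable constants $L$ and $\Lambda_1$, there is a function $\hat\theta$ of the learning-phase outcomes that equals the true type with probability $1-O(T^{-2})$ under $\sigma^1$.*

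Let $\mathcal P_j$ be the convex hull of $\{p_j(a):a\in A\}$. The *examination* has one window of $\lceil\Lambda_2\ln T\rceil$ periods for each type $j$ and each extreme point $x$ of $\mathcal P_j$. In window $(j,x)$, the one-period payment vector is a solution of (3) for $C_j(x)$, shifted to be nonnegative. Because $x$ is extreme, complementary slackness shows that some action with law $x$ is then optimal for type $j$.

Type $j$ is *certified* if, in every window $(j,x)$, the empirical outcome distribution is within a small constant $\eta'$ of $x$ in $\ell_1$ distance.

> **Algorithm 1: "Learn-examine-produce" contract**
> 1. Run the learning phase, credit its payments, and compute $\hat\theta$.
> 2. Run all examination windows, whatever $\hat\theta$ is, and credit their payments.
> 3. If $\hat\theta$ is certified, apply $w_{\hat\theta}$ to the remaining $H$ periods. Otherwise credit nothing more.
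> 4. Let $w$ be the total credit. Pay $w^\gamma$ with $\gamma=1/T$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Under Assumption 3, Algorithm 1 has regret $O(\ln T)$ in Case 1 with escrow contracts, and $O(\sqrt T)$ in Case 2 with quota contracts.*

*(b) In Cases 1 and 2, even without Assumption 3, some contract has regret $O(\sqrt{T\ln T})$.*

*These contracts pay at most $O(T)$, and the bounds hold for every best response.*

In the arrival model, the examination includes windows in which the agent is meant to shirk. An agent with a higher background rate cannot look as unproductive as a weaker type in those windows. This explains Corollary 1(a).

### 4.3. When Learning Cannot Be Induced

Assumption 3 cannot be removed from Theorem 1(a). It fails when effort is useless for some type, and a continuum of rates then appears.

**Proposition 2.** *Consider the arrival model with no background arrivals and three types with rates $0=\lambda_0<\lambda_1<\lambda_2<1$, where $R\lambda_1<b<R\lambda_2$. Assumptions 1 and 2 and Case 1 hold. With or without the cap, the optimal regret is $\Theta(T^\alpha)$, where*
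$$\alpha=\frac{\ln(1-\lambda_1)}{\ln(1-\lambda_1)+\ln(1-\lambda_2)}.$$
*Every $\alpha\in(0,1/2)$ arises in this way.*

## 5. Competing with the Optimal Contract

In Case 3, the natural benchmark is $\mathcal J_T$ itself. The recursive method of Fernandes and Phelan (2000) tracks one continuation utility for each private belief the agent might hold. The number of such beliefs grows polynomially in $T$. We show that polylogarithmically many suffice, because after logarithmically many informative periods the agent almost knows its type.

**Theorem 4.** *Fix $\kappa$ and any instance with rational data; Assumptions 1–3 are not required. Given $T\ge\max\{2,\bar r\}$ and $\varepsilon\in(0,1)$, one can compute a capped contract with profit at least $\mathcal J_T-\varepsilon$ in time*
$$\exp\Big(O\big((\ln(T/\varepsilon))^{|A||Y|+1}\big)\Big).$$

The output is a finite automaton that reads the outcomes, together with a revenue share. The result concerns growth in $T$; we do not claim that the algorithm is practical.

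## 6. Conclusion

Under Assumptions 1 and 2 and the cap, learning costs the principal a fixed share of output exactly when one type can both impersonate another and undercut it. Otherwise a probation of logarithmic length, followed by a simple deferred-pay contract, approaches the first best.

Three questions remain. First, when some types are incomparable, our lower bounds do not cover superpolynomial prizes on very unlikely histories. Second, we have not determined which instances of Case 1 admit regret $o(\ln T)$, or the exact rate for every instance that violates Assumption 3. Third, Wang et al. also ask about several competing agents. Lemma 2 does not carry over directly to that setting.

## References

Ai R, Simchi-Levi D, Zhong H (2026) Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

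Bergemann D, Hege U (1998) Venture capital financing, moral hazard, and learning. *Journal of Banking & Finance* 22.

Bhaskar V, Mailath GJ (2019) The curse of long horizons. *Journal of Mathematical Economics* 82.

Chassang S (2013) Calibrated incentive contracts. *Econometrica* 81(5).

Collina N, Gupta V, Roth A (2024) Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108.

DeMarzo PM, Sannikov Y (2017) Learning, termination, and payout policy in dynamic incentive contracts. *Review of Economic Studies* 84(1).

Dütting P, Roughgarden T, Talgam-Cohen I (2021) The complexity of contracts. *SIAM Journal on Computing* 50(1).

Fernandes A, Phelan C (2000) A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory* 91(2).

Fudenberg D, Yamamoto Y (2010) Repeated games where the payoffs and monitoring structure are unknown. *Econometrica* 78(5).

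Green JR, Laffont JJ (1986) Partially verifiable information and mechanism design. *Review of Economic Studies* 53(3).

He Z, Wei B, Yu J, Gao F (2017) Optimal long-term contracting with learning. *Review of Financial Studies* 30(6).

Hermalin BE, Katz ML (1991) Moral hazard and verifiability: The effects of renegotiation in agency. *Econometrica* 59(6).

Hörner J, Takahashi S (2016) How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory* 165.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1).

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Lazear EP (1979) Why is there mandatory retirement? *Journal of Political Economy* 87(6).

Prat J, Jovanovic B (2014) Dynamic contracts when the agent's quality is unknown. *Theoretical Economics* 9(3).

Radner R (1985) Repeated principal-agent games with discounting. *Econometrica* 53(5).

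Rahman D (2012) But who will monitor the monitor? *American Economic Review* 102(6).

Wang S, Liang Y, Sun P. Dynamic contract design with learning. Working paper, Tsinghua University and Duke University.

Zhu B, Bates S, Yang Z, Wang Y, Jiao J, Jordan MI (2023) The sample complexity of online contract design. *Proceedings of the 24th ACM Conference on Economics and Computation*.

# Electronic Companion

We use the Azuma–Hoeffding inequality and two other standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $x_0$ ever reaches $x$ with probability at most $x_0/x$.
- *Affinity.* The quantity $\sum_y\sqrt{p(y)p'(y)}$ is at most one, and is less than one if $p\ne p'$. In $n$ independent draws from $p$, the likelihood of $p'$ is at least that of $p$ with probability at most the $n$th power of the affinity.

In each proof, $\varrho\in(0,1)$ is an upper bound on the affinities of the finitely many pairs of distinct laws involved.

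## EC.1. Proofs of Statements in Section 2

### EC.1.1. Proof of Theorem 1

Combine Theorems 2 and 3. The contracts of Theorem 3 are capped for large $T$, and the zero contract has regret $O(T)$. □

### EC.1.2. Proof of Corollary 1

Assumptions 1 and 2 are immediate. A large piece rate makes work uniquely optimal, and the $\lambda_\theta$ are distinct, so Assumption 3 holds.

We have $k\succeq\theta$ exactly when $[\mu_k,\lambda_k]\supseteq[\mu_\theta,\lambda_\theta]$. If also $k\ne\theta$ and $\theta$ is worth hiring, then
$$C_k(q_\theta)=b\,\frac{\lambda_\theta-\mu_k}{\lambda_k-\mu_k}<b,$$
which is Case 3. If there is no such pair, each type worth hiring is its own only rival, and every other type has $c_\theta=0$. This is Case 1, and (a) follows.

With a common background rate the intervals are nested, so Theorem 1(c) applies. If exactly one type is worth hiring, it has the largest $\lambda$, and Case 1 holds. Proposition 1 then applies with that type as $k$ and any other as $\theta$. If two types are worth hiring, the stronger undercuts the weaker. □

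## EC.2. Proofs of Statements in Section 3

### EC.2.1. Proof of Lemma 1

Write $q=q_\theta$, and let $P_k$ be the law of the outcomes under $\sigma$ and type $k$. By (1), the expected number of periods without $a_\theta$ under $P_\theta$ is at most $\rho/(\pi_\theta\Delta)$. Set
$$n=\lceil T^{1/3}\rceil,\qquad\epsilon=T^{-1/4},\qquad t_0=n+\lceil10\rho/(\pi_\theta\Delta)\rceil=O(\rho).$$
For large $M_0$ we have $t_0\le T/2$. Among the first $t_0$ periods, call the first $n$ in which $\sigma$ prescribes $a_\theta$ *marked*. Let $E$ be the event that there are $n$ marked periods. Markov's inequality gives $P_\theta(E)\ge0.9$. Below, $h$ is the history at time $t_0$.

*Step 1: hidden experiments.* Fix a type $k$ and a map $\phi$ from actions to mixed actions with $p_k(\phi(a_\theta))=q$. Let $Q$ be the law of $h$ when type $k$ plays $\phi(a)$ whenever $\sigma$ prescribes $a$.

Modify this play as follows. In each marked period, with probability $\epsilon$, the agent experiments with a uniformly random action in $A_1$. At time $t_0$, if $E$ holds and the maximum-likelihood type based on the experiments is $k$, it follows a continuation attaining $V_k(h)$. Otherwise it takes a free action from then on.

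The record of a marked period is either "no experiment" or an action-outcome pair. Given the true type, these records form an initial segment of an i.i.d. sequence. The record laws of two distinct types have affinity $1-\Omega(\epsilon)$. Hence, under every type, the probability that $E$ holds and the estimate is wrong is at most $e_T=K\exp(-\Omega(T^{1/12}))$.

Let $\bar p_k$ be the average of $p_k(a)$ over $A_1$. By Assumption 2, the law of $h$ under this deviation and type $k$ is $Q(h)L_k(h)$, where
$$L_k(h)=\prod_{t\text{ marked}}\Big(1-\epsilon+\epsilon\,\frac{\bar p_k(y_t)}{q(y_t)}\Big).$$
The deviation therefore earns at least
$$\pi_k\,\mathbb E_Q\big[L_k\,(V_k\wedge T^\kappa)\mathbf 1_E\big]-\bar ct_0-(T^\kappa+\bar cT)e_T.$$
It cannot earn more than $W(w,\sigma)\le\rho$. Thus
$$\mathbb E_Q\big[L_k\,(V_k\wedge T^\kappa)\mathbf 1_E\big]=O(\rho).\tag{EC.1}$$
Under $P_\theta$, each factor of $L_k$ has conditional mean one and conditional second moment $1+O(\epsilon^2)$. Since $n\epsilon^2\to0$, Chebyshev's inequality gives $P_\theta(L_k<1/2)\to0$.

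*Step 2: choosing $h$.* Let $\ell_k=P_k(h)/P_\theta(h)$. The following bounds hold under $P_\theta$.

- If $k\succeq\theta$, choose $\phi$ to reproduce every action of $\theta$. Then $Q=P_\theta$, and (EC.1) gives $\mathbb E_\theta[L_k(V_k\wedge T^\kappa)\mathbf 1_E]=O(\rho)$.
- If $p_k(a_\theta)=q$, choose $\phi$ to be the identity. Then $Q=P_k$, and (EC.1) gives $\mathbb E_\theta[\ell_kL_k(V_k\wedge T^\kappa)\mathbf 1_E]=O(\rho)$.
- If $p_k(a_\theta)\ne q$, consider the square root of the running likelihood ratio, divided by $\varrho$ once for each marked period so far. This is a supermartingale. Hence $\mathbb E_\theta[\sqrt{\ell_k}\mathbf 1_E]\le\varrho^n$, and $P_\theta(E,\ \ell_k>T^{-\kappa})\to0$.
- Finally, $\mathbb E_\theta[I(h)]=O(\rho)$.

Apply Markov's inequality with large constants, and take a union bound over types. We obtain a history $h\in E$ with $P_\theta(h)>0$ such that
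$$I(h)=O(\rho),\qquad V_k(h)\wedge T^\kappa=O(\rho)\ \ (k\succeq\theta),\qquad\ell_k\,\big(V_k(h)\wedge T^\kappa\big)=O(\rho)\ \ (\text{all }k).$$
Take $M_0$ larger than the implied constants. Since $M_0\rho<T^\kappa$, we get $V_k(h)\le M_0\rho$ for every $k\succeq\theta$.

*Step 3: bounding $W_\theta(h)$.* We claim that $V_k(h)\le T^\kappa$ for all $k$. This is clear for a capped contract. If instead all types are comparable, it remains to consider $\theta\succeq k$. Type $\theta$ can then imitate $k$'s optimal continuation, so $V_k(h)\le V_\theta(h)+\bar cT\le T^\kappa$.

The agent could switch to a free action at $h$. Optimality of $\sigma$ therefore gives $\sum_k\pi_kP_k(h)W_k(h)\ge0$, and so
$$\pi_\theta W_\theta(h)\ge-\sum_{k\ne\theta}\pi_k\ell_kV_k(h)\ge-O(\rho).$$
Enlarging $M_0$ completes the proof. □

### EC.2.2. Proof of Theorem 2

Let $\theta$ be a type that is undercut, individually in Case 3 and jointly in Case 2. Then $c_\theta>0$. If $M_0\rho>T/2$, we are done. Otherwise let $h_0$ be the history from Lemma 1.

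Put $G=W_\theta-\bar cI$, and let $D_k=V_k-G$ for $k\in\mathcal R(\theta)$. Then $D_k(h_0)\le(2+\bar c)M_0\rho$, and $D_k=0$ at time $T$.

Suppose $\sigma(h)=a$. Type $k$ can reproduce $p_\theta(a)$ at cost $C_k(p_\theta(a))\le\bar c$. Hence
$$D_k(h)\ge\sum_yp_\theta(y\mid a)D_k(hy)+\Big[c(a)-C_k(p_\theta(a))+\bar c\,\mathbf 1\{a\ne a_\theta\}\Big].\tag{EC.2}$$
The bracket is always nonnegative, and it equals $c_\theta-C_k(q_\theta)$ when $a=a_\theta$. So $D_k$ is a nonnegative supermartingale under $P_\theta$.

*Case 3.* Choose $k$ with $\delta=c_\theta-C_k(q_\theta)>0$. Iterating (EC.2) gives $D_k(h_0)\ge\delta\,(T/2-I(h_0))$. Thus $\rho=\Omega(T)$.

*Case 2.* Let $\nu$ solve (2) for $C_{\mathcal R(\theta)}(q_\theta)=c_\theta-\delta$, where $\delta>0$. At a history with $\sigma(h)=a_\theta$, we have
$$G(h)=\sum_yq_\theta(y)G(hy)-c_\theta,\qquad V_k(h)\ge\sum_yp_k(y\mid a)V_k(hy)-c(a)\quad\text{for all }k,a.$$
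Average the inequalities with weights $\nu$ and subtract the equality. The result is
$$\sum_{k,a,y}\nu(k,a)\,p_k(y\mid a)\,\big(D_k(hy)-D_k(h)\big)\le-\delta.$$
So there are a rival $k$ and an outcome $y$ with $q_\theta(y)>0$ such that $D_k(hy)\le D_k(h)-\delta$.

Let $\bar D=2K(2+\bar c)M_0\rho$ and $f(x)=1-e^{-x/\bar D}$. The function $f$ is increasing and concave. For $0\le x'\le x-\delta$ and $x\le\bar D$, Taylor's theorem gives
$$f(x')\le f(x)+f'(x)(x'-x)-\frac{\delta^2}{2e\bar D^2}.$$
Thus $F=\sum_{k\in\mathcal R(\theta)}f(D_k)$ is a supermartingale with values in $[0,K]$. Whenever $\sigma(h)=a_\theta$ and all $D_k(h)\le\bar D$, its expected decrease is at least $q_{\min}\delta^2/(2e\bar D^2)$. Here $q_{\min}$ is the least positive entry of $q_\theta$.

By Ville's inequality, with probability at least $1/2$ no $D_k$ exceeds $\bar D$ after $h_0$. The expected number of periods with the stated decrease is therefore at least $T/4-M_0\rho$. Hence
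$$K\ge\frac{q_{\min}\delta^2}{2e\bar D^2}\Big(\frac T4-M_0\rho\Big),$$
which gives $\rho=\Omega(\sqrt T)$. In both cases, subtracting $T^{1/3}$ from $\rho$ leaves the order unchanged. □

### EC.2.3. Proof of Proposition 1

Let $P_\theta$ and $P_k$ be the outcome laws under the best response. Periods with action $a_\theta$ contribute nothing to their relative entropy, so (1) gives $\mathrm{KL}(P_\theta\|P_k)=O(\mathrm{Reg})$. Let $E$ be the event that $a_\theta$ is played at least $T/2$ times. Again by (1), $P_\theta(E^c)+P_k(E)=O(\mathrm{Reg}/T)$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that
$$P_\theta(E^c)+P_k(E)\ge\tfrac12e^{-\mathrm{KL}(P_\theta\|P_k)}.$$
These three relations imply $\mathrm{Reg}=\Omega(\ln T)$. □

## EC.3. Proofs of Statements in Section 4

### EC.3.1. Proof of Lemma 2

We have $W(w^\gamma,\cdot)=W(w,\cdot)+\gamma U(w,\cdot)$ and $U(w^\gamma,\cdot)=(1-\gamma)U(w,\cdot)$. By the first identity, a best response $\sigma'$ to $w^\gamma$ satisfies $U(w,\sigma')\ge U(w,\sigma)-\varepsilon/\gamma$. The second identity and $U(w,\sigma)\le\bar rT$ give the claim. □

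### EC.3.2. Proof of Lemma 3

Let $\chi_t$ be the effort cost accumulated by time $t$. All payments and accounts are $O(H)$ in absolute value.

*Impersonators that are not rivals.* Suppose $k\succeq j$ and $C_k(q_j)=c_j+\delta$ with $\delta>0$. Under type $k$ and any strategy, $u_{jk}\cdot N_t-\chi_t$ is a supermartingale with bounded increments. So $\chi_H\ge u_{jk}\cdot N_H-\delta H/4$, except with exponentially small probability. If (4) also holds, then
$$\chi_H\ge\big(c_j+3\delta/4-\eta\|u_{jk}\|_\infty\big)H.$$
Either contract pays at most $(c_j+O(\eta))H+o(H)$ on (4), and zero otherwise. For small $\eta$, the payment thus exceeds the cost only with exponentially small probability. This proves (b) for such $k$.

*Escrow contracts.* Set $v_j=\Lambda\ln H$ for all $j$. Let $\tau$ be the first time with $X_t<\|u_j\|_\infty$, or $H$ if there is none. Then $X_\tau\ge0$ and $w_j\le X_\tau$. For a rival $k$, the process $X_t-\chi_t$ is a supermartingale by (3). Hence
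$$W_k(w_j,\sigma)\le\mathbb E_k^\sigma[X_\tau-\chi_\tau]\le\Lambda\ln H,$$
which proves (b).

Let $\sigma_j$ always play $a_j$. Under type $j$, the account has i.i.d. bounded increments with mean $c_j$. If $c_j=0$, it is constant. Otherwise, Hoeffding's inequality and $(x+tc_j)^2\ge4xtc_j$ bound the probability of ever falling below $\|u_j\|_\infty$ by $H\exp(-\Omega(\Lambda\ln H))$. This is $O(H^{-2})$ for large $\Lambda$. The check (4) fails with exponentially small probability. So $\mathbb E[w_j]=v_j+Hc_j+O(1/H)$, which proves (a).

*Quota contracts, part (b).* If $c_j=0$, set $v_j=B_j$ and let $\sigma_j$ always play $a_j$. Then (a) is immediate, and no type earns more than $B_j$.

If $c_j>0$, consider the *auxiliary problem* in which the agent always receives $X_H$, even when it is negative. Let $v_{kj}$ be its optimal value for a rival $k$. Set $v_j=v_{jj}$, and let $\sigma_j$ be type $j$'s optimal strategy from backward induction.

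In Cases 1 and 2, a rival has $u_{jk}\cdot q_j=c_j$. So $X_H\le B_j+u_{jk}\cdot N_H$, which gives $v_{kj}\le B_j$. From any time $t$, a rival can produce i.i.d. outcomes with law $q_j$ at expected cost $c_j$ per period. Their counts have expected $\ell_1$ deviation at most $\sqrt{|Y|H}$, so this continuation is worth at least $X_t-m$. In particular,
$$B_j-m\le v_{kj}\le B_j.\tag{EC.3}$$

Take $\Lambda$ large enough that $B_j\ge m+2M$. We claim that a rival earns at most $v_{kj}$ under $w_j$. Given any strategy, follow it in the auxiliary problem until the account first falls below $m+2M$, and then switch to producing $q_j$. The account falls by at most $2M$ per period, so this continuation is worth at least zero. Under $w_j$, the continuation is worth at most zero. On all other paths, $X_H\ge w_j$. This proves the claim.

Now let $k$ be a rival of any type $j$. It has a mixture with law $q_j$ and cost $c_j$, so $s_k\ge s_j$. If $s_k>s_j$, then $B_j\le B_k-m\le v_k$ for large $\Lambda$. If $s_k=s_j$, Assumption 1 forces that mixture to be $a_k$. Then $(q_k,c_k)=(q_j,c_j)$, the two contracts coincide, and $k$ earns at most $v_k$. This proves (b).

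*Quota contracts, part (a), for $c_j>0$.* Let $u(y)=r(y)-s_j$, so that $u\cdot p_j(a)-c(a)=s_j(a)-s_j\le0$. Since $M\ge\bar r$,
$$X_H\le B_j+u\cdot N_H.\tag{EC.4}$$
Let $\Phi_t(N)$ be type $j$'s auxiliary value function. It is $M$-Lipschitz in $\ell_1$, and (EC.4) implies $\Phi_t(N_t)\le B_j+u\cdot N_t$. Under $\sigma_j$, the process $Z_t=\Phi_t(N_t)-\chi_t-v_j$ is a mean-zero martingale with increments bounded by $2M$.

Let $n_t$ count the actions other than $a_j$ up to time $t$. Then $u\cdot N_t-\chi_t\le Z'_t-\Delta n_t$, where $Z'$ is another mean-zero martingale with bounded increments. Together with (EC.3), these relations give
$$\Delta n_t\le m+|Z_t|+|Z'_t|.$$
Also $\|N_t-tq_j\|_1\le2n_t+\sum_y|Z_t^y|$, where $Z^y$ is the count of outcome $y$ less the sum of its conditional probabilities. Therefore
$$M\|N_t-tq_j\|_1\le M_1(m+Z_t^*),\qquad Z_t^*=|Z_t|+|Z'_t|+\sum_y|Z_t^y|,$$
for a constant $M_1$ independent of $\Lambda$.

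Choose $\zeta>0$ with $M_1\zeta<\min\{c_j,M\eta\}$. By the Azuma–Hoeffding inequality, $Z_t^*\le\sqrt H+\zeta t$ for all $t\le H$, except with probability $O(H)e^{-\Omega(\sqrt H)}$. On that event (4) holds, and for large $\Lambda$,
$$X_t\ge B_j-M_1(m+\sqrt H)\ge m+2M\quad\text{for all }t.$$
Hence $\mathbb E|w_j-X_H|=O(1/H)$, which gives the bound on $W_j$. By (EC.4), $r\cdot N_H-X_H\ge Hs_j-B_j$, which gives the bound on $U_j$. □

### EC.3.3. Proof of Lemma 4

A *rule* is a pure strategy for one block. Let $g_\theta(\beta)\ge0$ be the shortfall of rule $\beta$ under type $\theta$, relative to that type's best block payoff. Let $\beta^*$ try each action $\lceil\sqrt L\rceil$ times and then play myopically for the maximum-likelihood type. Then $g^*=\max_\theta g_\theta(\beta^*)=O(\sqrt L)$.

Let $d>0$ be the smallest margin by which a maximizer in Assumption 3 beats the other actions. Fix $L$ with $K(g^*+1)<dL$.

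Consider a history of positive probability at the start of a block. Let $\psi$ be the posterior, and let $\beta$ be the rule that $\sigma^1$ uses. Call a type *live* if its posterior is at least $\delta=T^{-2}$. Say that $\beta$ *separates* two types if their laws of block outcomes differ.

*Claim: if at least two types are live, then $\beta$ separates two live types.*

Suppose instead that all live types share one law under $\beta$. The agent could use $\beta^*$, privately draw fictitious block outcomes from that law, and continue with $\sigma^1$ as though they had occurred. This leaves the later payoffs of live types unchanged. The other types have total posterior at most $K\delta$ and payoffs $O(\ln T)$. Optimality of $\sigma^1$ therefore gives
$$\sum_\theta\psi_\theta\,g_\theta(\beta)\le g^*+1.$$
The most likely type $\theta$ thus has $g_\theta(\beta)<dL$. Let $k$ be another live type. If $\beta$ never played $a^{\theta k}$ under $\theta$, it would lose at least $d$ in each of the $L$ periods that pay $u^{\theta k}$. So it plays $a^{\theta k}$ at some history of positive probability under $\theta$. Equal block laws then force $p_\theta(a^{\theta k})=p_k(a^{\theta k})$. This contradicts Assumption 3 and proves the claim.

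There are finitely many rules, so separated block laws have affinity at most some $\varrho<1$. For a pair $\theta\ne k$, let $n_i$ count the blocks among the first $i$ that separate them. Let $\psi^i$ be the posterior after block $i$. By Bayes' rule,
$$\sqrt{\psi^i_\theta\psi^i_k}\;\varrho^{-n_i}$$
is a supermartingale under the prior mixture, and it starts below one.

Let $J=\lceil\Lambda_1\ln T\rceil$. If all $J$ blocks start with at least two live types, then some pair is live and separated in at least $J/K^2$ of them. At the start of the last such block, that pair's supermartingale is at least $\delta\varrho^{1-J/K^2}$. By Ville's inequality, this has probability at most $K^2\varrho^{J/K^2-1}/\delta$, which is at most $\delta$ for large $\Lambda_1$.

Let $\hat\theta$ be the sole live type at the first block that starts with only one, and choose it arbitrarily if there is no such block. Since $\sigma^1$ is pure, $\hat\theta$ is a function of the outcomes. Its error probability is at most $(K+1)\delta$. □

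### EC.3.4. Proof of Theorem 3

Take $\eta'$ smaller than one third of every positive $\ell_1$ distance between two laws $p_j(a)$ and $p_k(a)$, or between a law $p_j(a)$ and a set $\mathcal P_k$. Choose $\Lambda_2$ large. Under any type and strategy, the empirical distribution in each window is then within $\eta'$ of the average conditional law, except with probability $O(T^{-2})$.

(a) If $k\not\succeq j$, some extreme point of $\mathcal P_j$ lies outside $\mathcal P_k$. Under type $k$, type $j$ is therefore certified with probability $O(T^{-2})$, whatever the strategy.

Consider the credit $w$ before revenue sharing. Let $\omega$ be the agent's maximal expected payoff in the learning phase. Let $\omega_k$ be type $k$'s maximal payoff in the examination, which myopic play attains. Bounding the three phases separately and using Lemma 3(b), every strategy earns at most
$$\omega+\sum_k\pi_k(\omega_k+v_k)+O(1/T).\tag{EC.5}$$

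Now consider the following strategy. Play $\sigma^1$. In the examination, play myopically for type $\hat\theta$, using an action with law $x$ in each window $(\hat\theta,x)$. Then play $\sigma_{\hat\theta}$.

With probability $1-O(T^{-2})$, the estimate is correct and certified. By Lemma 3(a), this strategy attains (EC.5) up to $O(1/T)$. The first two phases last $O(\ln T)$ periods and have bounded payments per period. The principal therefore earns at least $T\sum_k\pi_ks_k-O(B)$. Lemma 2 with $\gamma=1/T$ costs a further $O(1)$.

(b) Replace the first two phases by one unpaid window of $\lceil\Lambda_2\ln T\rceil$ periods for each action $a$. Apply the quota contract $w_j$ if the empirical distribution in every window $a$ is within $\eta'$ of $p_j(a)$. At most one $j$ qualifies. If none does, pay nothing.

As in (a), type $k$ obtains the contract of a type it does not impersonate with probability $O(T^{-2})$. So every strategy earns at most $\sum_k\pi_kv_k+O(1/T)$. Playing $a$ in window $a$, and then $\sigma_j$, comes within $O(\ln T)$ of this bound. It leaves the principal within $O(\sqrt T)$ of the first best. Apply Lemma 2 with $\gamma=\sqrt{\ln T/T}$. □

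### EC.3.5. Proof of Proposition 2

Only type 2 has a costly efficient action, and no other type impersonates it. So Case 1 holds, and Assumptions 1 and 2 are immediate. Let $d_i=-\ln(1-\lambda_i)$, so that $\alpha=d_1/(d_1+d_2)$. As $0<d_1<d_2$ vary, this ratio covers $(0,1/2)$.

*Lower bound.* Let $n$ be the number of periods in which the best response $\sigma$ works along the history with no arrivals. Type 0 produces that history surely, and type 2 produces it with probability $e^{-d_2n}$. By (1),
$$\mathrm{Reg}\ge\pi_0bn+\pi_2s_2e^{-d_2n}(T-n).$$
We may assume $1\le n\le T/2$, since otherwise the regret is linear.

Let $t$ be the last of these $n$ periods. The agent's predictive arrival probability there is at most $e^{-d_1(n-1)}/\pi_0$. Without an arrival at $t$, it receives the same nonnegative payment as if it had shirked from $t$ onward. Its continuation utility $W^+$ after an arrival at $t$ must therefore satisfy
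$$W^+\ge b\pi_0e^{d_1(n-1)}.$$

Consider a deviator who shirks before $t$ and works at $t$. After a failure, it shirks forever. After an arrival, it shirks whenever $\sigma$ shirks. Whenever $\sigma$ works, it works with probability equal to the obedient agent's predictive arrival probability divided by its own.

This ratio is at most one. Indeed, the deviator has seen the same arrivals and no more failed attempts, so its odds of type 2 against type 1 are at least as high. It thus reproduces the obedient law of the public continuation at no greater cost. The agent's rent is therefore at least $\pi_2\lambda_2W^+-b$. Combining the bounds,
$$\mathrm{Reg}+b=\Omega\big(\max\{e^{d_1n},\,Te^{-d_2n}\}\big)=\Omega(T^\alpha).$$

*Upper bound.* Let $n=\lceil\ln T/(d_1+d_2)\rceil$ and $n'=\lceil\Lambda\ln T\rceil$ with $\Lambda$ large. Pay nothing if there is no arrival in the first $n$ periods. Otherwise pay

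- a prize $B=be^{d_1(n-1)}/(\pi_1\lambda_1)$,
- $b/\lambda_1$ per arrival in periods $n+1,\dots,n+n'$, and
- $b/\lambda_2$ per arrival afterwards.

To bound the agent's utility, reveal its type to it after period $n$. The piece rates are then worth $0$ to type 1 and $n'b(\lambda_2/\lambda_1-1)$ to type 2. In the first $n$ periods, work after an arrival is useless. The $i$th attempt at a first arrival has ex ante marginal value at least $\pi_1\lambda_1e^{-d_1(i-1)}B-b\ge0$.

The following strategy therefore attains this upper bound up to $O(1/T)$. Work until the first arrival or until period $n$. If an arrival occurred, work in periods $n+1,\dots,n+n'$, and keep working if and only if those outcomes favor $\lambda_2$ over $\lambda_1$. Shirk in all other periods.

Under this strategy, the principal's shortfall is $O(B+\ln T+Te^{-d_2n})=O(T^\alpha)$. Lemma 2 with $\gamma=1/T$ completes the proof. □

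## EC.4. Proof of Theorem 4

*Step 1: a small state space.* Fix a rational $\delta<\min_k\pi_k$ and an integer $n$. A state $z$ consists of a nonempty set $S$ of types and the counts of action-outcome pairs in *counted* periods. Initially, $S$ contains all types.

For $k\in S$, let $m_k$ be $\pi_k$ times the likelihood of the counted periods. Let $p_z(a)$ be the average of the laws $p_k(a)$ over $S$, with weights proportional to $m_k$. After action $a$ and outcome $y$, update the state as follows.

- If all types in $S$ have the same law under $a$, or if $p_z(y\mid a)=0$, leave the state unchanged.
- Otherwise count the period, and delete each $k$ with $m_k<\delta\max_{k'\in S}m_{k'}$.
- After the $n$th counted period, also delete all but one remaining type.

There are at most $2^K(n+1)^{|A||Y|}$ states. The *surrogate model* draws outcomes from $p_z(a)$ and updates $z$ in this way.

Fix a pure strategy, and let $P_k$ be the true outcome law under type $k$. On $S$, the vector $(\pi_kP_k(h))_k$ is a multiple of $(m_k)_k$. By Ville's inequality for likelihood ratios, the second rule deletes the true type with probability at most $\sum_k\pi_k\sum_{k'}\delta\pi_{k'}/\pi_k\le K\delta$.

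Suppose the true type $k$ is still in $S$ at the start of the $n$th counted period. Then, for some $k'$, at least $n/K$ counted periods start with $k'\in S$ and use an action whose laws under $k$ and $k'$ differ. At the start of the last of these, $m_{k'}/m_k\ge\delta$.

Under $P_k$, the process $\sqrt{\pi_{k'}P_{k'}(h)/(\pi_kP_k(h))}$, divided by $\varrho$ once for each action with differing laws, is a supermartingale. Ville's inequality bounds the total probability of the event just described by $K^2\varrho^{n/K-1}/\sqrt\delta$. This is at most $\delta$ for some $n=O(\ln(1/\delta))$. So the true type remains in $S$ throughout with probability at least $1-(K+1)\delta$.

Let $Q(h)=\sum_{k\in S(h)}\pi_kP_k(h)$. If $a$ is played at $h$ in state $z$, then $Q(hy)\le Q(h)p_z(y\mid a)$. By induction, the surrogate probability of each history is at least $Q(h)$, and so is its true probability. The two laws thus have total variation distance at most $(K+1)\delta$.

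Given $\xi>0$, we can therefore choose $\delta=\Theta(\xi/T^\kappa)$ so that both parties' utilities in the two models differ by at most $\xi$. This holds for every capped contract and every pure strategy.

*Step 2: rounded recursion.* A *plan* of length $t$ is a contract on $Y^t$ with values in $[0,T^\kappa]$, together with a pure strategy. Its *signature* lists three surrogate quantities for each starting state $z$:

- the agent's optimal utility $v_z$;
- the agent's utility $u_z$ under the plan's strategy;
- the principal's utility $f_z$ under that strategy.

A plan of length zero is a payment $w$, with $v_z=u_z=w$ and $f_z=-w$. A longer plan consists of a first action $a$ and one continuation plan for each outcome $y$. Writing $z(a,y)$ for the updated state,
$$v_z=\max_{a'}\Big\{\sum_yp_z(y\mid a')\,v^y_{z(a',y)}-c(a')\Big\},$$
$$u_z=\sum_yp_z(y\mid a)\,u^y_{z(a,y)}-c(a),\qquad f_z=\sum_yp_z(y\mid a)\big(r(y)+f^y_{z(a,y)}\big).$$
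These maps are nonexpansive in the supremum norm.

Start with payments on a grid of mesh $\xi/(T+1)$. At each length, form all plans whose continuations were retained at the previous length. Retain one plan in each occupied cell of a signature grid with the same mesh. By induction, every plan of length $T$ has a retained plan whose signature is within $\xi$ of its own.

*Step 3: selection.* Let $z_0$ be the initial state. An optimal capped contract and its best response satisfy $v_{z_0}-u_{z_0}\le2\xi$ and $f_{z_0}\ge\mathcal J_T-\xi$. So some retained plan satisfies $v_{z_0}-u_{z_0}\le4\xi$ and $f_{z_0}\ge\mathcal J_T-2\xi$.

Among retained plans with $v_{z_0}-u_{z_0}\le4\xi$, choose one with the largest $f_{z_0}$, and let $w$ be its contract. In the true model, its strategy is within $6\xi$ of optimal for the agent and gives the principal at least $\mathcal J_T-3\xi$.

Take $\gamma=\varepsilon/(3\bar rT)$ and a rational $\xi\in[\varepsilon\gamma/36,\varepsilon\gamma/18]$, and output $w^\gamma$. This contract is capped because $\bar rT\le T^\kappa$. By Lemma 2, its profit is at least
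$$\mathcal J_T-3\xi-\gamma\bar rT-6\xi/\gamma\ge\mathcal J_T-\varepsilon.$$

Signatures have $O((\ln(T/\varepsilon))^{|A||Y|})$ coordinates, each ranging over polynomially many cells in $T/\varepsilon$. Each of the $T$ stages enumerates an action and $|Y|$ retained plans. The signatures are rational with bit length polynomial in $T$ and $\ln(1/\varepsilon)$. This gives the stated running time. □
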